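# The Fast Cauchy Transform by Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the Fast Cauchy Transform theorem of Clarkson, Drineas, Magdon-Ismail, Mahoney, Meng and Woodruff (SODA, 2013). The theorem provides a random linear map from $\mathbb R^n$ to $\mathbb R^{O(d\log d)}$ that can be applied in $O(n\log d)$ time and that preserves the $\ell_1$ norm on any fixed $d$-dimensional subspace up to distortion $O(d^{2+\eta})$. Our map is a matrix of independent Cauchy variables in which every entry of magnitude below $4d$ is set to zero. It has distortion $O(d^{3/2}\log^2 d)$, and it meets the original bounds for every failure probability. The analysis uses no net, no $\ell_2$ embedding theorem and no matrix concentration inequality. The lower bound comes from running the Kaczmarz iteration on the rows of the sketch and applying the triangle inequality.

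## 1 Introduction

Many fast algorithms in linear algebra begin by multiplying a tall input matrix by a short random one. For problems in the $\ell_1$ norm, such as least absolute deviations regression, the random matrix should be quick to apply and should have the following property.

**Definition 1.** A random matrix $\Pi\in\mathbb R^{r\times n}$ is an *oblivious $\ell_1$ subspace embedding* with distortion $\kappa$ and failure probability $\delta$ if, for each fixed $A\in\mathbb R^{n\times d}$, with probability at least $1-\delta$,
$$\|Ax\|_1\le\|\Pi Ax\|_1\le\kappa\|Ax\|_1\qquad\text{for all }x\in\mathbb R^d. \tag{1}$$

Sohler and Woodruff [15] showed that a dense Cauchy matrix is such an embedding. The main result of Clarkson *et al.* [3], the Fast Cauchy Transform (FCT), is that fast ones exist. With $r=O(d\log\frac d\delta)$ rows and any constant $\eta>0$, their Theorem 2 (FCT2) achieves
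$$\kappa=O\Big(\frac d\delta\big(d+\log\tfrac n\delta\big)^{1+\eta}\log d\Big),\qquad\text{time }O\big(n\log\tfrac d\delta\big)\text{ per vector.} \tag{2}$$
Their Theorem 1 (FCT1), whose construction takes $n$ to be a multiple of $r^6$, achieves
$$\kappa=O\Big(\frac{d\,r^3}{\delta}\log(rd)\Big),\qquad\text{time }O(n\log r)\text{ per vector.} \tag{3}$$
The proof of (2) starts from the fast Johnson–Lindenstrauss transform of Ailon and Liberty [1]. It extends that transform to subspaces by two net arguments, and composes it with the embedding of [15], whose analysis needs a third.

Closest to this paper are the later sparse embeddings, which are stated for constant $\delta$. Meng and Mahoney [13] use one nonzero per column and $\tilde O(d^5)$ rows. Woodruff and Zhang [20] obtain $\tilde O(d)$ rows and distortion $\tilde O(d^2)$ by the simplest earlier argument that we know. It combines an Auerbach basis, the stability of exponential variables under minima, a net, and a sparse $\ell_2$ subspace embedding [14]. Wang and Woodruff [19] reach $O(d\log d)$ rows and the nearly optimal distortion $O(d\log d)$ by stacking a sparse Cauchy matrix on a sparse $\ell_2$ subspace embedding [4, 14]; see [12] for a nonlinear variant. In both [19] and [20], the $\ell_2$ embedding is a substantial theorem imported as a black box.

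In this paper, we show that it is enough to delete the small entries of the dense Cauchy matrix. The resulting matrix has independent entries and satisfies (2), with a smaller distortion (see Theorem 1). A few more lines give (3) as well (see Theorem 2). Thus we recover both guarantees of [3], with new distributions in place of theirs. We do not match the distortion of [19]; the contribution is a proof that is short when every ingredient is proved.

The idea is as follows. In a Lewis basis of the subspace, the rows of the sketch are independent vectors in $\mathbb R^d$. Shrink them to vectors $z_1,\dots,z_r$ in the unit ball. Each $z_i$ has second moment $\Omega(1/d)$ in every direction, so each map $I-z_iz_i^T$ removes, on average, an $\Omega(1/d)$ fraction of the squared length of a vector. After $O(d\log d)$ steps the product of these maps has norm at most $\frac12$, and so it moves *every* $x$ by at least $\frac12\|x\|_2$. The $i$th factor moves $x$ by at most $|\langle z_i,x\rangle|$. Hence $\sum_i|\langle z_i,x\rangle|\ge\frac12\|x\|_2$, which is an $\ell_1$ lower bound for all $x$ at once.

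Section 2 states four lemmas, Section 3 gives the constructions and the theorems, and Section 4 concludes. The proofs are in Appendices A through C. Citations serve only as attribution; no proof depends on one.

## 2 Preliminaries

We assume $n\ge d\ge2$ and $\delta\in(0,1]$. Logarithms are natural and $[n]=\{1,\dots,n\}$. For a matrix, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm.

**A Basis for the Subspace.** The first lemma is due to Lewis [10], and we include the usual variational proof. The numbers $w_j$ are the $\ell_1$ Lewis weights, familiar from row sampling [5]. Here they appear only in the analysis.

**Lemma 1 (Lewis Basis).** *Every $d$-dimensional subspace of $\mathbb R^n$ is the range of a matrix $U\in\mathbb R^{n\times d}$ with rows $u_j=w_j\theta_j$, where $\|\theta_j\|_2=1$, $0\le w_j\le1$ and $\sum_jw_j=d$, such that for all $x\in\mathbb R^d$,*
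$$\sum_jw_j\langle\theta_j,x\rangle^2=\|x\|_2^2\qquad\text{and}\qquad\|x\|_2\le\|Ux\|_1\le\sqrt d\,\|x\|_2. \tag{4}$$

**Sums of Thresholded Cauchy Random Variables.** For $h\ge1$, an *$h$-thresholded Cauchy variable* is $c=C\cdot\mathbf 1[|C|\ge h]$, where $C$ is standard Cauchy. It is symmetric. Since $\Pr[|C|\ge t]=\frac2\pi\arctan\frac1t$, it satisfies
$$\Pr[|c|\ge t]\le\frac1t\quad(t>0),\qquad\qquad\Pr[|c|\ge t]\ge\frac1{2t}\quad(t\ge h). \tag{5}$$
Let $U$ be as in Lemma 1, and let $c_1,\dots,c_n$ be independent copies of $c$. One row of the sketch of $U$ will be distributed as
$$v=\sum_{j\in[n]}\xi_j,\qquad\text{where }\xi_j=c_ju_j. \tag{6}$$

**Lemma 2 (Upper Tail of a Row).** *Let $J\subseteq[n]$ and $t>0$. With probability at least $1-2d/t$, the vectors $\xi_j$ for $j\in J$, and also their sum, all have Euclidean length less than $t$.*

**Lemma 3 (Second Moment of a Row).** *Suppose that $hw_j\le4d$ for all $j$, and let $z=v/\max\{4d,\|v\|_2\}$. Then, for all $x\in\mathbb R^d$,*
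$$\mathbf E\langle z,x\rangle^2\ge\frac{\|x\|_2^2}{64d}.$$

**Remark.** Lemma 2 is a classical truncation estimate; compare Lemma 4 of [20]. Lemma 3 uses the tendency of a heavy-tailed sum to be dominated by one term, which is also behind the exponential scalings of [20].

**A Lower Bound for All Vectors at Once.** The last lemma takes the place of the nets and the $\ell_2$ embedding.

**Lemma 4 (Kaczmarz Lemma).** *Let $z_1,\dots,z_r$ be independent random vectors in the Euclidean unit ball of $\mathbb R^d$, with $\mathbf E\langle z_i,x\rangle^2\ge\mu\|x\|_2^2$ for all $i$ and $x$. For any real $k\ge1$, with probability at least $1-(2d)^{2k}e^{-\mu r/2}$,*
$$\sum_{i\in[r]}|\langle z_i,x\rangle|\ge\frac k2\|x\|_2\qquad\text{for all }x\in\mathbb R^d.$$

**Remark.** Bounds of this kind are usually derived from the matrix Chernoff inequality [18]. Our proof uses the one-step estimate of Strohmer and Vershynin [17] for the randomized Kaczmarz method, with step size $1/k$; see [8] for general products of random contractions. The link between convergence of such an iteration and its inputs exciting every direction is well known in adaptive control [2]. The parameter $k$ matters only when $\delta$ is very small, and the reader may first take $k=1$.

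## 3 Main Technical Result: the Thresholded Cauchy Transform

Both of our constructions use the parameters
$$\lambda=\Big\lceil\log\frac{3d}\delta\Big\rceil,\qquad r=384\,d\lambda,\qquad k=\frac{\lambda}{\log(2d)}\ge1.$$
The constants have not been optimized.

### 3.1 First Construction: via Thresholding Alone

Given a threshold $h\ge 1$, let $S\in\mathbb R^{r\times n}$ have independent $h$-thresholded Cauchy entries, and set
$$\Pi_h=\frac1{2k\sqrt d}\,S.$$
The expected number of nonzeros of $S$ is at most $rn/h$. So that the running time holds in the worst case, we set $\Pi_h=0$ in the unlikely event that there are more than $3rn/h$. The following theorem is proved in Appendix B.

**Theorem 1 (Thresholded Cauchy Transform).** *The matrix $\Pi=\Pi_{4d}$ has $r=O(d\log\frac d\delta)$ rows. For each fixed $A\in\mathbb R^{n\times d}$, it satisfies (1) with probability at least $1-\delta$, where*
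$$\kappa=\frac{2304\,d^{3/2}\log(2d)\log(2r)}{\delta}. \tag{7}$$
*Multiplying a vector by $\Pi$ takes $O(n\log\frac d\delta)$ time.*

This implies (2) for all values of the parameters. Indeed, with $q=d+\log\frac1\delta$ we have $r=O(q^2)$, so that $\sqrt d\log(2r)=O(q)$. For constant $\delta$, the distortion is $O(d^{3/2}\log^2d)$, independently of $n$, and $\Pi A$ costs $O(nd\log d)$ time.

**Remark.** Li [11] proposed a nearly identical matrix, whose independent entries are zero or symmetric Pareto variables. His analysis is a limit theorem for a single vector with no dominant coordinate. Theorem 1 treats a whole subspace and assumes nothing about it.

**Remark.** The algorithms in Section 4 of [3], for $\ell_1$ well-conditioned bases, regression and subspace approximation, accept any matrix satisfying (1). They can therefore be run with $\Pi_{4d}$.

### 3.2 Second Construction: via a Spreading Matrix

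Theorem 1 already gives the distortion in (3). It also gives the running time in (3), unless $\delta$ is smaller than every fixed power of $1/d$. To cover that case, we borrow the spreading matrix of FCT1 and raise the threshold.

Let $s$ be the least power of two with $s\ge d\lambda^2$. Let $H$ be the $s\times s$ Walsh–Hadamard matrix, normalized to be orthogonal, so that its entries are $\pm1/\sqrt s$. Let $W$ be the linear map that pads a vector with zeros to length $s\lceil n/s\rceil$, cuts it into blocks of length $s$, and replaces each block $b$ by $(b,Hb)$. Below, $\Pi_{4d\lambda}$ has $n'=2s\lceil n/s\rceil$ columns. The following theorem is proved in Appendix C.

**Theorem 2 (Thresholded Cauchy Transform with Spreading).** *For each fixed $A\in\mathbb R^{n\times d}$, the $r\times n$ matrix $\Pi=\Pi_{4d\lambda}W$ satisfies (1) with probability at least $1-\delta$, with distortion $O(\frac{dr}\delta\log d\log r)$. If $n\ge d\lambda^2$, multiplying a vector by $\Pi$ takes $O(n\log r)$ time.*

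The distortion is smaller than that in (3), and the condition on $n$ is weaker than that of FCT1.

## 4 Conclusion

The large entries of a Cauchy matrix already form a fast $\ell_1$ subspace embedding. The proof uses only their independence, their symmetry and the tail bounds (5); it does not use $1$-stability. Up to a logarithm, the gap between our distortion and that of [19] is the factor $\sqrt d$ in (4). It would be interesting to remove this factor by an equally short argument.

## A Proofs of the Technical Lemmas

### A.1 Proof of Lemma 1 (Lewis Basis)

Let $b_1,\dots,b_n\in\mathbb R^d$ be the rows of any basis matrix of the subspace. For invertible $T\in\mathbb R^{d\times d}$, put
$$\Phi(T)=\sum_j\|Tb_j\|_2-\log|\det T|.$$
The sum is a norm of $T$, because the $b_j$ span $\mathbb R^d$. So $\Phi(T)\to\infty$ as $\|T\|_2\to\infty$ or $\det T\to0$, and $\Phi$ has a minimizer $T$. Let $U$ have rows $u_j=Tb_j=w_j\theta_j$, where $w_j=\|u_j\|_2$ and $\theta_j$ is a unit vector (arbitrary if $u_j=0$).

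For any matrix $M$, the derivative of $\Phi((I+\varepsilon M)T)$ at $\varepsilon=0$ vanishes. That is,
$$\sum_jw_j\,\theta_j^TM\theta_j=\operatorname{tr}M.$$
Taking $M=I$ gives $\sum_jw_j=d$. Taking $M=xx^T$ gives the identity in (4), and then $x=\theta_j$ gives $w_j\le1$. Finally, $\|Ux\|_1=\sum_jw_j|\langle\theta_j,x\rangle|$. The identity shows that this is at least $\|x\|_2$, since $|\langle\theta_j,x\rangle|\le\|x\|_2$, and at most $\sqrt d\,\|x\|_2$, by Cauchy–Schwarz. ∎

### A.2 Proof of Lemma 2 (Upper Tail of a Row)

The truncated vectors $\xi_j'=\xi_j\mathbf 1[\|\xi_j\|_2<t]$ are independent and have mean zero. If the conclusion fails, then either $\|\xi_j\|_2\ge t$ for some $j\in J$, or $\|\sum_{j\in J}\xi_j'\|_2\ge t$. By Chebyshev's inequality and (5), the probability of this is at most
$$\sum_{j\in J}\Big(\Pr[\|\xi_j\|_2\ge t]+\frac{\mathbf E\|\xi_j'\|_2^2}{t^2}\Big)=\sum_{j\in J}\mathbf E\min\Big\{1,\frac{c_j^2w_j^2}{t^2}\Big\}\le\sum_{j\in J}\int_0^1\frac{w_j}{t\sqrt a}\,da\le\frac{2d}t.$$
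∎

### A.3 Proof of Lemma 3 (Second Moment of a Row)

Let $F_j$ be the event that $\|\xi_j\|_2\ge4d$, while the other $\xi_i$ and their sum all have length less than $4d$. These events are disjoint. If $w_j>0$ then $4d/w_j\ge h$, so (5), Lemma 2 and independence give
$$\Pr[F_j]\ge\frac{w_j}{8d}\cdot\frac12 .$$
This also holds trivially if $w_j=0$.

On $F_j$ we have $\max\{4d,\|v\|_2\}\le2\|\xi_j\|_2$, and hence $\langle z,x\rangle^2\ge\langle v,x\rangle^2/(4\|\xi_j\|_2^2)$. Neither $F_j$ nor $\|\xi_j\|_2$ depends on the sign of $c_j$. The average of $\langle v,x\rangle^2$ over this sign is
$$\langle\xi_j,x\rangle^2+\langle v-\xi_j,x\rangle^2\ge\|\xi_j\|_2^2\,\langle\theta_j,x\rangle^2.$$
Therefore, by (4),
$$\mathbf E\langle z,x\rangle^2\ge\frac14\sum_j\Pr[F_j]\langle\theta_j,x\rangle^2\ge\frac1{64d}\sum_jw_j\langle\theta_j,x\rangle^2=\frac{\|x\|_2^2}{64d}.$$
∎

### A.4 Proof of Lemma 4 (Kaczmarz Lemma)

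Let $P_i=I-z_iz_i^T/k$ and $P=P_r\cdots P_1$. For a unit vector $x$, put $a=\langle z_i,x\rangle^2\in[0,1]$. Then
$$\|P_ix\|_2^2=1-\frac{2a}k+\frac{a\|z_i\|_2^2}{k^2}\le1-\frac ak.$$
So $P_i$ is a contraction, and $\|P_ix\|_2^{2k}\le e^{-a}\le1-a/2$. It follows that $\mathbf E\|P_ix\|_2^{2k}\le e^{-\mu/2}\|x\|_2^{2k}$ for every fixed $x$. Since the factors are independent, $\mathbf E\|Pe_j\|_2^{2k}\le e^{-\mu r/2}$ for each standard basis vector $e_j$.

By Markov's inequality, the probability that some column of $P$ has squared length above $1/(4d)$ is at most $d(4d)^ke^{-\mu r/2}\le(2d)^{2k}e^{-\mu r/2}$. Outside this event $\|P\|_2\le\|P\|_F\le\frac12$, and so for every $x$,
$$\frac12\|x\|_2\le\|x-Px\|_2=\Big\|\sum_{i\in[r]}P_r\cdots P_{i+1}(x-P_ix)\Big\|_2\le\sum_{i\in[r]}\|x-P_ix\|_2\le\frac1k\sum_{i\in[r]}|\langle z_i,x\rangle|.$$
∎

## B Proof of Theorem 1 (Thresholded Cauchy Transform)

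**Preliminaries.** Let $L$ be a $d$-dimensional subspace containing the range of $A$, and let $U$ be its basis from Lemma 1. The rows $v_1,\dots,v_r$ of $SU$ are independent copies of (6), and $\|SUx\|_1=\sum_i|\langle v_i,x\rangle|$. The proof applies to any threshold $h\ge1$ such that
$$h\max_jw_j\le4d\qquad\text{and}\qquad rn/h\ge\lambda. \tag{8}$$
Both conditions hold for $h=4d$, since $w_j\le1$ and $rn/(4d)=96n\lambda$.

**Main Proof.** We bound the expansion and then the contraction.

**Proposition 1.** *Let $K=12dr\log(2r)/\delta$. With probability at least $1-\delta/3$, $\|Sy\|_1\le K\|y\|_1$ for all $y\in L$.*

*Proof.* By (4), $\|SUx\|_1\le\|x\|_2\sum_i\|v_i\|_2\le\|Ux\|_1\sum_i\|v_i\|_2$. We bound the last sum by truncation and Markov's inequality, as in [3, 9, 15], truncating on both sides as in [16]. Let
$$Y_i=\big(\min\{\|v_i\|_2,K\}-K/(2r)\big)_+ .$$
By Lemma 2,
$$\mathbf EY_i=\int_{K/(2r)}^K\Pr[\|v_i\|_2\ge t]\,dt\le2d\log(2r).$$
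If $\sum_i\|v_i\|_2\ge K$, then $\sum_i\min\{\|v_i\|_2,K\}\ge K$, and so $\sum_iY_i\ge K/2$. This has probability at most $4dr\log(2r)/K=\delta/3$. ∎

**Proposition 2.** *With probability at least $1-\delta/3$, $\|Sy\|_1\ge2k\sqrt d\,\|y\|_1$ for all $y\in L$.*

*Proof.* By Lemma 3, the vectors $z_i=v_i/\max\{4d,\|v_i\|_2\}$ satisfy the hypothesis of Lemma 4 with $\mu=1/(64d)$. The failure probability there is at most $(2d)^{2k}e^{-\mu r/2}=e^{2\lambda-3\lambda}\le\delta/3$. Otherwise, by (4), for all $x$,
$$\|SUx\|_1\ge4d\sum_i|\langle z_i,x\rangle|\ge2dk\|x\|_2\ge2k\sqrt d\,\|Ux\|_1.$$
∎

It remains to account for the event that $S$ is discarded. Let $N$ be the number of nonzeros of $S$, and let $m=rn/h$. Then $\mathbf E\,2^N\le(1+1/h)^{rn}\le e^m$, so by (8),
$$\Pr[N>3m]\le(e/8)^m\le e^{-m}\le\delta/3.$$
Thus, with probability at least $1-\delta$, we have $\Pi_h=S/(2k\sqrt d)$ and the conclusions of both propositions hold. This gives (1) with $\kappa=K/(2k\sqrt d)$, which equals (7).

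**Running Time.** The matrix $\Pi_h$ always has at most $3rn/h$ nonzeros, so it can be applied in $O(rn/h+r)$ time. For $h=4d$ this is $O(n\lambda)=O(n\log\frac d\delta)$. ∎

## C Proof of Theorem 2 (Thresholded Cauchy Transform with Spreading)

**Main Proof.** For each block $b$ we have $\|Hb\|_\infty\le\|b\|_1/\sqrt s$. Since $b=H^T(Hb)$, we also have $\|b\|_\infty\le\|Hb\|_1/\sqrt s$. These are the inequalities behind the discrete uncertainty principle [6, 7]. They imply that, for all $y\in\mathbb R^n$,
$$\|y\|_1\le\|Wy\|_1\le(1+\sqrt s)\|y\|_1\qquad\text{and}\qquad\|Wy\|_\infty\le\|Wy\|_1/\sqrt s. \tag{9}$$
Let $L$ be as before, and now let $U$ be the basis from Lemma 1 of the $d$-dimensional subspace $WL\subseteq\mathbb R^{n'}$. By (9) and (4),
$$w_j=\langle u_j,\theta_j\rangle\le\|U\theta_j\|_\infty\le\frac{\|U\theta_j\|_1}{\sqrt s}\le\sqrt{\frac ds}\le\frac1\lambda.$$
For $h=4d\lambda$ we also have $rn'/h=96n'\ge\lambda$. So (8) holds with $n'$ in place of $n$, and Appendix B shows that $\Pi_{4d\lambda}$ embeds $WL$ with distortion (7), with probability at least $1-\delta$. By (9), composing with $W$ multiplies the distortion by at most $1+\sqrt s=O(r/\sqrt d)$, which gives the stated bound.

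**Running Time.** The fast Walsh–Hadamard transform applies $W$ in $O(n'\log s)$ time, and $\Pi_{4d\lambda}$ then takes $O(n')$ time. We have $s\le r^2$, and $n'=O(n)$ when $n\ge d\lambda^2$. The total is $O(n\log r)$. ∎
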